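# The Price of Invariance in Polytopic Trajectory Bounds for Linear Companion Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory bound gives consistent safety assessments if it can only shrink as the system moves. In this paper, we determine what this invariance property costs for polytopic bounds that, like the Vandermonde simplex, depend linearly on the state of an $n$th-order companion system. For real negative characteristic roots with bounded ratios, we prove that the best invariant bound with $N\ge n+1$ vertices overestimates the motion radius, in the worst case, by $\exp(\Theta(n^2/N))$ up to constant factors. Hence a sufficiently large constant overestimation factor requires $\Theta(n^2)$ vertices with invariance, whereas $\Theta(n)$ vertices suffice without it. The same law holds for volume per dimension and, up to polynomial factors, when $N$ counts facets. The vertex law is attained by explicit polytopes inside the Vandermonde simplex. As an application, we obtain a lower bound for all inclusion-monotone linear range enclosures of polynomials.

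## I. Introduction

Feedback motion prediction encloses the future motion of a controlled system in a simple set that can be checked against obstacles. For companion systems with real negative roots, Arslan and İşleyen [1] introduced such a set, the *Vandermonde simplex*. They found it much smaller than projected Lyapunov ellipsoids in simulations, and took this as evidence that invariance causes conservatism. This raises a quantitative question: *among trajectory bounds with the same number of vertices, how much accuracy does invariance cost?* We answer this question, up to constants, for roots of comparable size.

### A. Motivation and Related Literature

*1) Positive Inclusion in Motion Prediction:* İşleyen, van de Wouw and Arslan [2] call a prediction *positively inclusive* if later predictions are contained in earlier ones. A prediction that clears the obstacles once then clears them forever. For bounds that depend linearly on the state, this is equivalent to the invariance of a single convex set in $\mathbb R^n$ (Section II).

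*2) Complexity of Invariant Polytopes:* On an invariant polytope with $N$ vertices, a linear flow is represented by an $N$-state Markov chain. The theorem of Dmitriev and Dynkin [3] therefore forces many vertices when an eigenvalue is lightly damped. For recent work on oscillations in Markov networks, see [4]–[6]. Other lower bounds concern switched systems [7], particular positive realizations [8], and reversible chains with prescribed modes [9]. In our setting the spectrum is real and an invariant simplex always exists, so the obstruction must come from the transient motion. The scale $n\approx\sqrt N$ is suggested by the theorem of Aldous and Shepp [10] that an absorption time with $N$ transient states has relative standard deviation at least $N^{-1/2}$. We know of no published trade-off between order, vertex count and accuracy for invariant trajectory bounds.

*3) Curve Enclosures:* Companion trajectories with distinct real roots are Müntz curves. Our invariant polytopes are their Gelfond–Bézier control polygons under dimension elevation [11], with repeated exponents allowed. We claim no novelty for that construction, only for its error bounds and its optimality in order among all invariant polytopes. For polynomials, the Bernstein form is inclusion monotone [12], while sampling [13] and the MINVO basis [14] give accurate enclosures without imposing this property.

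### B. Contributions and Organization of the Paper

Our contributions are:

i) a lower bound on the size of every invariant polytope that contains a companion trajectory with comparable real roots,

ii) matching error bounds for explicit polytopes, with extensions to facets and to arbitrary real negative roots,

iii) the exact exponential growth rate of the smallest invariant simplex for identical roots.

A *template* $P\subset\mathbb R^n$ is a convex set of weights on position, velocity and higher derivatives that yields a valid trajectory bound. We write $\Lambda(P)$ for its worst-case overestimation of the motion radius, and $\operatorname{vr}(P)$ for the $n$th root of its volume relative to the smallest template. Section II gives the definitions. Our main result is the following.

**Theorem 1** *(Price of Invariance).* For every $\rho\ge1$ there are $c,C>0$ with the following property. Consider a companion system of order $n\ge2$ with real roots $-a_1,\dots,-a_n$, where $0<a_1\le\dots\le a_n\le\rho a_1$, and let $N\ge n+1$.

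i) Every invariant polytopic template $P$ with at most $N$ vertices satisfies
$$2\Lambda(P)\ \ge\ \operatorname{vr}(P)\ \ge\ c\,e^{cn^2/N}.$$

ii) An explicit invariant template $P$ with at most $N$ vertices, contained in the Vandermonde simplex, satisfies $\Lambda(P)\le Ce^{Cn^2/N}$.

iii) If invariance is not required, a template with at most $Cn$ vertices satisfies $\Lambda(P)\le2$.

*Proof.* Combine (1) with Propositions 4, 5 and 7. ∎

The theorem is asymptotic. We have not optimized the constants, and the lower bound as proved is informative only at very high orders.

Section II introduces templates. Section III constructs accurate ones. Section IV presents the lower bound and the extensions. Section V compares simplexes for identical roots, and Section VI concludes. Longer proofs are in the Appendix.

## II. Linear Trajectory Bounds for Companion Systems

This section defines the bounds that we compare and the measures of their accuracy.

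### A. Templates and Invariance

Let $p(s)=\prod_i(s+a_i)$ and $D=\mathrm d/\mathrm dt$. The companion system is $p(D)x=0$ with $x\in\mathbb R^d$, and its state is $X=[x,Dx,\dots,D^{n-1}x]\in\mathbb R^{d\times n}$.

Identify $w\in\mathbb R^n$ with the polynomial $\sum_{k<n}w_ks^k$. Let $A$ be multiplication by $s$ modulo $p$, which is the transposed companion matrix, and let $b$ be the polynomial $1$. Then $[b,Ab,\dots,A^{n-1}b]=I$. The Vandermonde basis functions of [1] are the entries of $\nu(t)=e^{At}b$, and
$$x(t)=X(0)\nu(t),\qquad X(t)=X(0)e^{At}.$$
For a scalar solution $f$ with initial state $X$ and any polynomial $g$, we have $Xg(A)b=g(D)f(0)$.

**Definition 1** *(Templates).* Let $K$ be the closed convex hull of $\{\nu(t):t\ge0\}$. A *template* is a compact convex set $P\supseteq K$. It is *invariant* if $e^{At}P\subseteq P$ for all $t\ge0$.

By separation of convex sets, templates are exactly the compact convex sets for which $X(0)P$ always contains the future trajectory. Likewise, $P$ is invariant exactly when $X(t')P\subseteq X(t)P$ for $t'\ge t$ along every trajectory.

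If $\prod_{i\ge2}(1+s/a_i)=\sum_k\kappa_ks^k$, the template of the Vandermonde simplex is
$$\mathcal{VS}=\{w:\ 1\ge w_0/\kappa_0\ge w_1/\kappa_1\ge\dots\ge w_{n-1}/\kappa_{n-1}\ge0\}.$$

### B. Accuracy of Templates

**Definition 2** *(Accuracy).* Let $K_s=\operatorname{conv}(K\cup-K)$. The *overestimation factor* and the *volume ratio* of a template are
$$\Lambda(P)=\min\{\Lambda:P\subseteq\Lambda K_s\},\qquad \operatorname{vr}(P)=\Big(\frac{\operatorname{vol}P}{\operatorname{vol}K}\Big)^{1/n}.$$

In every dimension $d$, the number $\Lambda(P)$ is the worst ratio of the predicted radius $\max_{y\in X(0)P}\|y\|$ to the true radius $\sup_{t\ge0}\|x(t)\|$. For $d=n$ and any invertible state, $\operatorname{vr}(P)^n$ is the volume of the prediction divided by that of the convex hull of the trajectory.

Since $0\in K$, the Rogers–Shephard inequality $\operatorname{vol}K_s\le2^n\operatorname{vol}K$ [15] gives
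$$\operatorname{vr}(P)\le2\Lambda(P).\tag{1}$$

Rescaling time changes templates by an invertible linear map. Unless stated otherwise, we therefore assume $1/\rho\le a_i\le1$, and $c,C$ denote positive constants that depend only on $\rho$.

**Proposition 1** *(Hull Volume).* We have $n!\operatorname{vol}K=\prod_{j<k}(a_j+a_k)^{-1}$.

*Proof.* By continuity, assume distinct roots. Then $\nu(t)=V\gamma(t)$, where $\gamma_i(t)=e^{-a_it}$ and the eigenvector matrix $V$ satisfies
$$|\det V|\prod_{j<k}(a_k-a_j)=1.\tag{2}$$
By Descartes' rule, $\gamma$ meets each affine hyperplane at most $n$ times. The convex hull of such a curve has volume $\frac1{n!}\big|\int_{t_1<\dots<t_n}\det[\gamma'(t_1),\dots,\gamma'(t_n)]\big|$ by the Karlin–Studden formula (see [16, Theorem 3.4]). De Bruijn's formula [17] and Schur's Pfaffian identity evaluate this integral as $\pm\prod_{j<k}(a_k-a_j)/(a_k+a_j)$. ∎

The next lemma is an $L^2$ relative of the Bernstein-type inequalities for rational functions [18].

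**Lemma 1** *(Finite Horizon).* Let $\prod_i(D+z_i)f=0$ with $\operatorname{Re}z_i>0$, and let $\tau=\sum_i1/\operatorname{Re}z_i$. Then $\int_0^\infty|f|^2\le2\int_0^{4\tau}|f|^2$.

*Proof.* See Appendix A. ∎

For ellipsoids, invariance is cheap.

**Proposition 2** *(Gramian Ellipsoid).* Let $W=\int_0^\infty\nu\nu^T\mathrm dt$. The ellipsoid $\mathcal E=\{w:w^TW^{-1}w\le1\}$ is invariant, and
$$(8\rho n)^{-1/2}\,\mathcal E\subseteq K_s\subseteq(2n)^{1/2}\,\mathcal E.\tag{3}$$
Hence $\sqrt{2n}\,\mathcal E$ is an invariant template with $\Lambda\le4\sqrt\rho\,n$.

*Proof.* The equation $AW+WA^T=-bb^T$ gives invariance and $b^TW^{-1}b=2\sum_ia_i\le2n$. This proves the right inclusion. By Lemma 1, every scalar solution satisfies $\int_0^\infty f^2\le8\rho n\sup f^2$. This is the left inclusion in terms of support functions. ∎

The bound $X\sqrt{2n}\,\mathcal E$ changes shape with the state, unlike the projected Lyapunov ellipsoids tested in [1].

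## III. Explicit Polytopic Trajectory Bounds

In this section, we construct the templates of Theorem 1(ii) and (iii).

### A. Euler Polytopes

**Definition 3** *(Euler Polytopes).* Let $h_1\le\dots\le h_M$ be a list consisting of $1/a_1,\dots,1/a_n$ and any number of positive *extra steps*. Put $g_k(s)=\prod_{j\le k}(1+h_js)$. The associated *Euler polytope* is the convex hull of the points $v_k=g_k(A)b$, $0\le k\le M$. With no extra steps, it is the *Gelfond–Bézier simplex* $G$.

The resulting prediction is the convex hull of the positions visited by the forward Euler method with these steps.

**Proposition 3** *(Invariance and Nesting).* Every Euler polytope $P$ is an invariant template, and $P\subseteq G\subseteq\mathcal{VS}$. For $n\ge3$, the template $\mathcal{VS}$ is not invariant.

*Proof.* See Appendix B. ∎

### B. Accuracy with and without Invariance

Both constructions rest on one estimate. Put $L=\log(32\rho)$ and $y_0=\sqrt{Ln/2}>1$, and let $\Gamma$ be the circle $|s+1|=1-1/(2\rho)$.

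**Lemma 2** *(Growth of Bounded Solutions).* Let $f$ be a scalar solution with $|f|\le1$ on $[0,\infty)$. For every polynomial $g$,
$$|g(D)f(0)|\le e^{Ln}\max_\Gamma|g|.\tag{4}$$
Moreover, for $\zeta\in\mathbb C$ and $y=|\operatorname{Im}\zeta|$,
$$|f(\zeta^2)|\le\min\big\{e^{Ln+2y^2-|\zeta|^2/(2\rho)},\ e^{4y_0y+2y^2}\big\}.\tag{5}$$

*Proof.* See Appendix C. ∎

**Proposition 4** *(Accuracy of Euler Polytopes).* Let $m=N-n-1\ge0$. If $m\ge16\rho Ln$, take $m$ extra steps of length $4\rho Ln/m$. Otherwise take none. The resulting Euler polytope has at most $N$ vertices and satisfies $\Lambda\le3e^{Cn^2/N}$.

*Proof.* See Appendix D. ∎

Without invariance, one can sample the trajectory, as Ehlich and Zeller [13] do for polynomials.

**Proposition 5** *(Sampled Templates).* There are at most $Cn$ times $t_j$ such that $P=2\operatorname{conv}\{\pm\nu(t_j)\}$ is a template. It satisfies $\Lambda(P)\le2$.

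*Proof.* Let $f$ be a scalar solution with $\sup_{t\ge0}|f|=1$, and put $F(\zeta)=f(\zeta^2)$. By the first bound in (5), $|F|$ attains the value $1$ in $[0,2\sqrt\rho\,y_0]$. The second bound and Cauchy's estimate on discs of radius $1/y_0$ give $|F'|\le e^6y_0$ on $\mathbb R$.

A grid $\{\zeta_j\}$ of spacing $1/(2e^6y_0)$ in that interval has $O(n)$ points, and $|F|\ge1/2$ at one of them. With $t_j=\zeta_j^2$, comparison of support functions gives $K_s\subseteq P\subseteq2K_s$. ∎

## IV. Lower Bounds for Invariant Polytopes

The argument has two parts. A Markov chain with few states is almost dissipative even in slightly rotated complex time. A companion trajectory, in contrast, sweeps out much more volume in rotated time than in real time. An invariant polytope must make room for this extra volume.

### A. Markov Models and Complex Time

For an operator $M$ on a complex inner product space, let $\operatorname{tr}_+M$ be the sum of the positive eigenvalues of $(M+M^*)/2$. Equivalently,
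$$\operatorname{tr}_+M=\max\{\operatorname{Re}\operatorname{tr}(MY):0\preceq Y\preceq I\}.\tag{6}$$
This quantity is subadditive and does not increase under restriction to an invariant subspace. For real $M$, the value $\operatorname{tr}_+(e^{\mathrm i\theta}M)$ is unchanged if $\theta$ is negated or $M$ is replaced by its adjoint.

The next lemma uses cycle decomposition with Fourier analysis on each cycle, a device also used in [5]; see [4] for a related cycle argument.

**Lemma 3** *(Rotated Dissipativity).* Let $S$ be a nonnegative $N\times N$ matrix and $\mu$ a positive vector with
$$S\mathbf 1\le\mathbf 1,\qquad\mu^TS\le\mu^T.\tag{7}$$
Then, in the weighted space $\ell^2(\mu)$ and for $0\le\theta\le\pi/4$,
$$\operatorname{tr}_+\big(e^{\mathrm i\theta}(S-I)\big)\le N\theta^3/(2\pi).$$

*Proof.* See Appendix E. ∎

The chain of a polytope may have arbitrarily large rates, so we work with a resolvent. Given $N\ge n+1$, fix
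$$h=\frac{n}{1536\rho^3N},\qquad q=\frac1{1+h/n},\qquad T=(I-hA)^{-1}.\tag{8}$$
Since $T=\int_0^\infty e^{-t}e^{htA}\,\mathrm dt$, it maps every invariant template into itself.

**Definition 4** *(Markov Models).* A Euclidean norm $\|w\|_H=(w^THw)^{1/2}$ *has an $N$-state model* if there is a pair $(S,\mu)$ as in Lemma 3, of size at most $N$, such that $qT$ or its adjoint is isometrically equivalent to the restriction of $S$ to an invariant subspace of $\ell^2(\mu)$.

**Proposition 6** *(Determinant Bound).* If $\|\cdot\|_H$ has an $N$-state model, then every invertible real matrix $U$ commuting with $A$ satisfies
$$\big(\sqrt{\det H}\;|\det U|\;n!\operatorname{vol}K\big)^{1/n}\le2\|Ub\|_H\exp\Big(24\rho-\frac{nh}{16\rho^2}\Big).$$

*Proof.* See Appendix F. ∎

### B. Vertices, Facets and General Roots

**Proposition 7** *(Vertex Lower Bound).* Every invariant polytopic template with at most $N$ vertices satisfies
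$$\operatorname{vr}(P)\ge\frac17\exp\Big(\frac{n^2}{24576\rho^5N}-24\rho\Big).$$

*Proof.* See Appendix G. ∎

Invariant polytopes in constrained control are usually stored as inequalities. This does not avoid the cost.

**Theorem 2** *(Facets).* Under the assumptions of Theorem 1, every invariant polytopic template with at most $N$ facets satisfies $2\Lambda\ge\operatorname{vr}\ge cN^{-3}e^{cn^2/N}$. Some such template satisfies $\Lambda\le Cn^2e^{Cn^2/N}$.

*Proof.* See Appendix H. ∎

Up to a factor of order $N$ and the constant in the exponent, comparable roots are the worst case among real negative roots.

**Theorem 3** *(Arbitrary Real Negative Roots).* Let $a_1,\dots,a_n>0$ be arbitrary, and let $N\ge n+1$.

i) An explicit Euler polytope with at most $N$ vertices satisfies $\Lambda\le e(N+1)e^{27n^2/N}$.

ii) If $m\ge2$ of the $a_i$ lie within a factor $2$ of each other, every invariant polytopic template with at most $N$ vertices satisfies $\Lambda\ge c_0e^{c_0m^2/N}$, where $c_0>0$ is absolute.

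*Proof.* See Appendix I. ∎

**Corollary 1** *(Monotone Polynomial Enclosures).* Let $\ell_1,\dots,\ell_N$ be linear functionals on the real polynomials of degree at most $n$, where $n\ge2$. Put $\mathcal I(\psi)=[\min_j\ell_j\psi,\max_j\ell_j\psi]$. Suppose that $\psi([0,1])\subseteq\mathcal I(\psi)$ and $\mathcal I(\psi(\tau\,\cdot))\subseteq\mathcal I(\psi)$ for all $\psi$ and all $0<\tau<1$. Then some $\psi\ne0$ satisfies
$$\max_j|\ell_j\psi|\ge c_1e^{c_1n^2/N}\max_{[0,1]}|\psi|,$$
where $c_1>0$ is absolute.

*Proof.* The functions $\psi(e^{-t})$ with $\psi(0)=0$ are the scalar solutions for $a_i=i$. On this space, the convex hull of the $\ell_j$ is an invariant template. Apply Theorem 3(ii) to the $a_i$ in $[n/2,n]$. ∎

## V. Comparison of Simplexes for Identical Roots

For identical roots, which is one of the cases simulated in [1], the growth rate of the smallest invariant simplex can be found exactly.

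**Proposition 8** *(Optimal Invariant Simplexes).* If all roots are equal and negative, then
$$\frac{\operatorname{vol}G}{\operatorname{vol}K}=2^{n(n-1)/2},\qquad\frac{\operatorname{vol}\mathcal{VS}}{\operatorname{vol}G}=\prod_{k=0}^{n-1}\binom{n-1}{k}.$$
Moreover, every invariant simplex template satisfies $\operatorname{vr}\ge2^{(n-1)/2}e^{-2\sqrt{n+1}}$.

*Proof.* See Appendix J. ∎

Thus the best invariant simplex has $\operatorname{vr}=2^{n/2+O(\sqrt n)}$, while Stirling's formula gives $\operatorname{vr}(\mathcal{VS})=(2e)^{n/2+O(\log n)}$. The gap between $G$ and $\mathcal{VS}$ is visible at low orders:

| Order $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\operatorname{vol}G/\operatorname{vol}K$ | 2 | 8 | 64 | 1024 |
| $\operatorname{vol}\mathcal{VS}/\operatorname{vol}K$ | 2 | 16 | 576 | 98304 |

## VI. Conclusion

For companion systems with comparable real negative roots, we have shown that invariance of a linear polytopic trajectory bound costs a factor $\exp(\Theta(n^2/N))$, up to constants. At high orders this confirms the view in [1] that giving up invariance can improve accuracy substantially. The cost is specific to polytopes with few vertices or facets, since an invariant ellipsoid loses only a factor $O(n)$. The Vandermonde simplex itself does not realize the gain, since it contains an invariant simplex.

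Two questions remain open: the sharp constant in the exponent, and the exact dependence on roots that span many time scales.

## Appendix: Proofs

### A. Proof of Lemma 1

Write the Laplace transform of $f$ as $\hat f=r/\chi$, with $\chi(s)=\prod_i(s+z_i)$. By Plancherel's theorem on the imaginary axis,
$$\int_0^\infty t|f|^2\,\mathrm dt=\frac1{2\pi}\int|\hat f|^2\operatorname{Re}\Big(\frac{\chi'}{\chi}-\frac{r'}{r}\Big)\mathrm d\omega.$$
Replacing $r(s)$ by $\overline{r(-\bar s)}$ gives another solution. On the axis, this preserves $|\hat f|$ and negates $\operatorname{Re}(r'/r)$. Add the two identities and use $\operatorname{Re}(\chi'/\chi)\le\tau$ to get $\int t|f|^2\le2\tau\int|f|^2$. Markov's inequality completes the proof. ∎

### B. Proof of Proposition 3

We have $v_0=b$, $v_M=0$ and $Av_k=(v_{k+1}-v_k)/h_{k+1}$ for $k<M$. So $A$ acts on the points $v_k$ through a Markov generator, and $e^{At}v_k$ is a convex combination of them. Hence $P$ is invariant and contains $K$.

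Insert an extra step $h$ into the sorted list. The earlier points are unchanged. Each later point is either $0$ or
$$(I+hA)v_k=v_k+\frac{h}{h_{k+1}}(v_{k+1}-v_k)\quad\text{with }h\le h_{k+1}.$$
The polytope can therefore only shrink, and $P\subseteq G$.

The nonzero vertices of $G$ are the polynomials $g_0,\dots,g_{n-1}$, and $g_{n-1}=\sum_k\kappa_ks^k$. Let $g_{j,k}$ be the coefficient of $s^k$ in $g_j$, with $g_{j,-1}=0$. These coefficients are log-concave in $k$ by Newton's inequalities. Thus
$$g_{j+1,k}/g_{j,k}=1+h_{j+1}\,g_{j,k-1}/g_{j,k}$$
is nondecreasing for $0\le k\le j$. Multiplying such ratios shows that $g_{j,k}/\kappa_k$ is nonincreasing in $k$. It starts at $1$ and vanishes for $k>j$, so $g_j\in\mathcal{VS}$.

Finally, $w_0-w_1/\kappa_1$ is nonnegative on $\mathcal{VS}$ and vanishes at the vertex $1+\kappa_1s$. For $n\ge3$ the velocity there is $s+\kappa_1s^2$, on which this functional is negative. The flow therefore leaves $\mathcal{VS}$. ∎

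### C. Proof of Lemma 2

Write $\hat f=r/p$ with $\deg r<n$. On $|s-2|=1$ we have $|\hat f|\le1$ and $|p|\le4^n$. The maximum principle gives $|r(s)|\le4^n|s-2|^n$ outside this circle, so $|r|\le16^n$ on $\Gamma$.

The circle $\Gamma$ encloses all roots at distance at least $1/(2\rho)$. Hence $|\hat f|\le e^{Ln}$ on $\Gamma$. The inversion formula
$$g(D)f(z)=\frac1{2\pi\mathrm i}\oint_\Gamma g(s)\hat f(s)e^{sz}\,\mathrm ds$$
gives (4). It also gives the first bound in (5), because $\operatorname{Re}(s\zeta^2)\le2y^2-|\zeta|^2/(2\rho)$ on $\Gamma$.

Since $Ln=2y_0^2$, the first bound implies the second for $y\ge y_0$. For $y\le y_0$, apply the three lines theorem with the bounds $1$ at $y=0$ and $e^{4y_0^2}$ at $y=y_0$. ∎

### D. Proof of Proposition 4

We must bound $|g_k(D)f(0)|$ for $f$ as in Lemma 2. On $\Gamma$ we have $|1+s/a_i|\le2\rho\le e^L$, so (4) gives $\Lambda(G)\le e^{2Ln}$. This settles the case $m<16\rho Ln$, in which $N\le Cn$.

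Otherwise the extra step $h=4\rho Ln/m$ is at most $1/4$ and comes first in the list. On $\Gamma$ we have $|1+hs|\le1-h/(2\rho)$. For $k\ge m$, (4) gives
$$|g_k(D)f(0)|\le e^{2Ln-mh/(2\rho)}=1.$$

For $1\le k<m$, Leibniz's rule and Cauchy's formula give
$$(1+hD)^kf(0)=\frac{k!}{2\pi\mathrm i}\oint_{|z|=k}\frac{e^zf(hz)}{z^{k+1}}\,\mathrm dz.$$
Put $z=ke^{\mathrm i\phi}$ with $|\phi|\le\pi$, and $\sigma=\sqrt k\,|\sin(\phi/2)|$. Then $|e^z|=e^{k-2\sigma^2}$, and (5) applies with $y=\sqrt h\,\sigma$. Since $h\le1/4$,
$$-2\sigma^2+4y_0\sqrt h\,\sigma+2h\sigma^2\le-\sigma^2+4Lnh.$$
Using $\sigma^2\ge k\phi^2/\pi^2$ and $k!\,e^kk^{-k}\le e\sqrt k$, we obtain
$$|(1+hD)^kf(0)|\le\frac{e\sqrt k}{2\pi}\,e^{4Lnh}\int_{\mathbb R}e^{-k\phi^2/\pi^2}\mathrm d\phi\le3e^{4Lnh}.$$
Finally, $m\ge N/2$ gives $4Lnh\le32\rho L^2n^2/N$. ∎

### E. Proof of Lemma 3

Regard $F_{jk}=\mu_jS_{jk}$ as a flow. By (7), the inflow and outflow at node $j$ are at most $\mu_j$. Add a node $0$, with flows to and from it that raise both to exactly $\mu_j$. The result is a circulation. It is therefore a sum $\sum_\gamma c_\gamma F_\gamma$ over simple directed cycles, loops included, where $c_\gamma>0$ and $F_\gamma$ is the cyclic shift on the nodes of $\gamma$. Let $I_\gamma$ be the identity on those nodes.

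If $\gamma$ has length $k$, the Hermitian part of $e^{\mathrm i\theta}(F_\gamma-I_\gamma)$ is circulant, with eigenvalues
$$\cos(\theta-2\pi j/k)-\cos\theta,\qquad0\le j<k.$$
Such an eigenvalue is positive only if $0<j<k\theta/\pi$, and it is at most $\theta^2/2$. The positive part $E_\gamma$ of this matrix is also circulant. Its diagonal entries are therefore at most $\theta^3/(2\pi)$.

Sum over the cycles and delete row and column $0$. The Hermitian part of $e^{\mathrm i\theta}(F-\operatorname{diag}\mu)$ is then dominated by a matrix $E\succeq0$ with
$$E_{jj}\le\frac{\theta^3}{2\pi}\sum_{\gamma\ni j}c_\gamma=\frac{\theta^3}{2\pi}\mu_j.$$
Multiplying on both sides by $(\operatorname{diag}\mu)^{-1/2}$ passes to an orthonormal basis of $\ell^2(\mu)$. The quantity in the lemma is thus at most $\sum_jE_{jj}/\mu_j$. ∎

### F. Proof of Proposition 6

Note that $h\le1/4$. Put $\theta=\pi h$, $B=(T-I)/h$ and $B_\pm=e^{\pm\mathrm i\theta}B$. The eigenvalues of $B$ are $-\alpha_i$, where $\alpha_i=a_i/(1+ha_i)\le1$. We estimate from both sides the determinant of
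$$Z=\sum_\pm\int_0^\infty(e^{tB_\pm}b)(e^{tB_\pm}b)^*\,\mathrm dt.$$

*Step 1: rotation increases the determinant.* We claim that
$$\det Z\ge2^{-n}(n!\operatorname{vol}K)^2(1+h)^{n(n-1)/\rho^2}.\tag{9}$$
By continuity in the roots and in $\rho$, assume distinct roots. With $V$ from (2), we have $Z=V\Omega V^T$, where
$$\Omega_{jk}=\sum_\pm\frac1{e^{\pm\mathrm i\theta}\alpha_j+e^{\mp\mathrm i\theta}\alpha_k}.$$
Recall that
$$\int_{\mathbb R}\frac{e^{\mathrm iy\omega}}{\cosh\lambda\omega}\,\mathrm d\omega=\frac\pi\lambda\operatorname{sech}\frac{\pi y}{2\lambda}\qquad(|\operatorname{Im}y|<\lambda).$$
With $y_j=\log\alpha_j$, this gives
$$\Omega_{jk}=\frac1{\sqrt{\alpha_j\alpha_k}}\int_{\mathbb R}e^{\mathrm i(y_j-y_k)\omega}\,\frac{\cosh2\theta\omega}{\cosh\pi\omega}\,\mathrm d\omega.$$
Now $\cosh\pi\omega\le2\cosh(2\theta\omega)\cosh((\pi-2\theta)\omega)$. Setting $\eta=1/(1-2h)$, we get, in the positive semidefinite order,
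$$\Omega\succeq\Big[\frac{\eta}{2\sqrt{\alpha_j\alpha_k}}\operatorname{sech}\frac{\eta(y_j-y_k)}2\Big]_{j,k}.$$
Cauchy's determinant formula yields
$$\det\Omega\ge2^{-n}\prod_{j<k}\tanh^2\frac{\eta(y_k-y_j)}2.$$

Let $z_{jk}=\frac12\log(a_k/a_j)$ for $j<k$. Since $\mathrm d\log\alpha/\mathrm d\log a\ge1/(1+h)$ and $\eta\ge(1+h)^2$, we have $\eta(y_k-y_j)/2\ge(1+h)z_{jk}$. For $0<z\le\log\rho$,
$$\frac{\mathrm d\log\tanh z}{\mathrm d\log z}=\frac{2z}{\sinh2z}\ge e^{-2z}\ge\rho^{-2}.$$
Therefore
$$\tanh\frac{\eta(y_k-y_j)}2\ge(1+h)^{1/\rho^2}\tanh z_{jk}=(1+h)^{1/\rho^2}\,\frac{a_k-a_j}{a_k+a_j}.$$
Together with (2) and Proposition 1, this proves (9).

*Step 2: the Markov model limits the determinant.* Scale $U$ so that $u=Ub$ has $\|u\|_H=1$, and use $H$-orthonormal coordinates. Since $B=(qT-I)/(qh)+I/n$ and $1/q\le9/8$, Lemma 3 gives
$$\operatorname{tr}_+B_\pm\le\frac{N\theta^3}{2\pi qh}+1\le\delta:=6Nh^2+1.$$

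Let $W_\pm(t)=\int_0^t(e^{sB_\pm}u)(e^{sB_\pm}u)^*\,\mathrm ds$. Then $\dot W_\pm=B_\pm W_\pm+W_\pm B_\pm^*+uu^*$. Applying (6) with $Y=W_\pm(I+W_\pm)^{-1}$ gives
$$\frac{\mathrm d}{\mathrm dt}\log\det(I+W_\pm)=2\operatorname{Re}\operatorname{tr}(B_\pm Y)+u^*(I+W_\pm)^{-1}u\le2\delta+1.$$

We have $1/(\alpha_i\cos\theta)\le2\rho$. So Lemma 1 gives $W_\pm(\infty)\preceq2W_\pm(t_*)$ for $t_*=8\rho n$. For positive semidefinite matrices, $\det(X+Y)\le\det(I+X)\det(I+Y)$. Hence
$$\det H\,(\det U)^2\det Z=\det\big(W_+(\infty)+W_-(\infty)\big)\le2^ne^{2t_*(2\delta+1)}.\tag{10}$$

*Step 3: comparison.* Combine (9) and (10), take $2n$th roots, and use $\frac{n-1}2\log(1+h)\ge nh/8$. The left side of the asserted inequality is at most
$$2\exp\Big(24\rho+96\rho Nh^2-\frac{nh}{8\rho^2}\Big).$$
By (8), $96\rho Nh^2=nh/(16\rho^2)$. ∎

### G. Proof of Proposition 7

Let $w_j$ be the vertices. Choose a stochastic matrix $R$ and a probability vector $\beta$ with $Tw_j=\sum_kR_{jk}w_k$ and $b=\sum_j\beta_jw_j$. Define the probability vector
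$$\mu^T=(1-q)\sum_{k\ge0}q^k\beta^TR^k.$$
It satisfies $q\mu^TR\le\mu^T$, so its support is closed under $R$. Discard all other indices. Then $S=qR$ satisfies (7).

Let $\Sigma=\sum_j\mu_jw_jw_j^T$. The remaining vertices span every $T^kb$. These vectors span $\mathbb R^n$, because $A$ is a polynomial in $T$. Hence $\Sigma\succ0$. The map $\xi\mapsto(w_j^T\xi)_j$ is an isometry from $\|\cdot\|_\Sigma$ into $\ell^2(\mu)$, and it intertwines $qT^T$ with $S$. So the dual norm, given by $H=\Sigma^{-1}$, has an $N$-state model.

Put $r=1/(1+h)\le q$ and $U=(1-r)\sum_{k\ge0}r^kT^k$. The eigenvalues of $U$ are $1/(1+\alpha_i)\ge1/2$. Moreover, $Ub=\sum_j\beta'_jw_j$ for the probability vector
$$\beta'^T=(1-r)\sum_kr^k\beta^TR^k\le\frac{1-r}{1-q}\,\mu^T\le n\mu^T.$$
By the Cauchy–Schwarz inequality, $\|Ub\|_H^2\le\sum_j(\beta'_j)^2/\mu_j\le n$.

Since $0\in P$, any $n$ vertices have determinant at most $n!\operatorname{vol}P$ in modulus. The Cauchy–Binet formula gives
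$$\det\Sigma\le(n!\operatorname{vol}P)^2\sum_{|J|=n}\prod_{j\in J}\mu_j\le n!\,(\operatorname{vol}P)^2.$$
Insert these estimates and $n!\ge(n/e)^n$ into Proposition 6:
$$\frac{\sqrt{n/e}}{2\operatorname{vr}(P)}\le2\sqrt n\,\exp\Big(24\rho-\frac{nh}{16\rho^2}\Big).$$
The result follows from (8) and $4\sqrt e<7$. ∎

### H. Proof of Theorem 2

*Lower bound.* Write $P=\{w:\phi(w)\ge0\}$, where $\phi$ is affine with at most $N$ components and has linear part $\Phi$. Since $P$ is bounded and has interior, the constant $1$ is a nonnegative combination of the $\phi_j$. As $TP\subseteq P$, the affine Farkas lemma gives $\phi\circ T=R\phi$ with $R\ge0$. In particular, $\Phi T=R\Phi$.

Put $r=\sqrt q$, so that $1-r\ge c/N$, and let $z=(1-r)\sum_kr^kT^kb$. The points $T^kb\in P$ span $\mathbb R^n$ and tend to $0$, so they span it affinely. Thus $z$ is interior to $P$, and we may normalize $\phi(z)=\mathbf 1$.

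From $z=(1-r)b+rTz$ we get $rR\mathbf 1\le\mathbf 1$. Hence $S=qR$ satisfies $S\mathbf 1\le r\mathbf 1$. With $\mu^T=\sum_{k\ge0}\mathbf 1^TS^k$, condition (7) holds, and
$$\mu_j\ge1,\qquad\sum_j\mu_j\le N/(1-r).$$
The norm $\|w\|_H^2=\sum_j\mu_j(\Phi w)_j^2$ therefore has an $N$-state model. Its unit ball, translated to $z$, lies in $P$. The Euclidean unit ball has volume at least $1/n!$, so $n!\sqrt{\det H}\operatorname{vol}P\ge1$.

Take $U=I-T$, whose eigenvalues $h\alpha_i$ are at least $c/N$. By the definition of $z$, both $\phi_j(b)$ and $\phi_j(Tb)$ lie in $[0,1/(r(1-r))]$. Hence $\|Ub\|_H\le CN^2$. Proposition 6 now gives $\operatorname{vr}(P)\ge cN^{-3}e^{cn^2/N}$.

*Upper bound.* If $N<2n+2$, use $G$, for which $\Lambda\le e^{2Ln}$. Otherwise let $P'$ be the polytope of Proposition 4 with at most $\lfloor N/2\rfloor$ vertices, and let $\Lambda'=\Lambda(P')$.

By the Lyapunov equation, the pair $(A^T,W^{-1}b)$ has Gramian $W^{-1}$. It is thus controllable, and an invertible $J$ satisfies $JA=A^TJ$ and $Jb=W^{-1}b$. Consequently $J\mathcal E$ is the polar body $\mathcal E^\circ$.

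The polytope $Y=J\operatorname{conv}(P'\cup-P')$ is invariant under $e^{A^Tt}$. Its polar $Y^\circ$ is therefore invariant under $e^{At}$ and has at most $N$ facets. By (3) and polarity,
$$(\Lambda'\sqrt{2n})^{-1}\mathcal E\subseteq Y^\circ\subseteq\sqrt{8\rho n}\;\mathcal E.$$
By (3) again, $2n\Lambda'Y^\circ$ contains $K$ and lies in $16\rho n^2\Lambda'K_s$. ∎

### I. Proof of Theorem 3

*Part (i).* Put $\ell=\lfloor(N-1)/n\rfloor-1$. If $\ell\ge18$, take $\ell$ extra steps of length $4/(\ell a_i)$ for each $i$. Otherwise take none. We call the reciprocal of a step its *rate*.

Fix $g=g_k$ with $k\ge1$, and a scalar solution with $|f|\le1$ on $[0,\infty)$. Let $\sigma=1/h_k$. Then $g$ contains every factor of rate greater than $\sigma$, and none of rate less than $\sigma$. Put $\varepsilon=\sigma/N$ and $s=z+\varepsilon$, and write $\tilde r=r+\varepsilon$ for any rate $r$.

We have $1+s/r=(1+\varepsilon/r)(1+z/\tilde r)$, and the prefactors $1+\varepsilon/r$ in $g$ have product at most $e$. Since $|\hat f|\le1/\varepsilon$ on $\operatorname{Re}z=0$, the maximum principle gives
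$$|\hat f(s)|\le\frac1\varepsilon\prod_i\Big|\frac{z-\tilde a_i}{z+\tilde a_i}\Big|\qquad(\operatorname{Re}z\le0).$$

Evaluate $g(D)f(0)=\frac1{2\pi\mathrm i}\oint g\hat f$ on the circle $|z+\tilde\sigma|=\tilde\sigma$, which encloses all poles of $g\hat f$. With $x=-\operatorname{Re}z\in[0,2\tilde\sigma]$, we have $|z|^2=2\tilde\sigma x$ there, and so
$$|1+z/\tilde r|^2=1-\frac{2x}{\tilde r}\Big(1-\frac{\tilde\sigma}{\tilde r}\Big).$$
This is at most $1$ for $r\ge\sigma$, and at most $e^{-x/\tilde r}$ for $\tilde r\ge2\tilde\sigma$.

Let $m_i=|(z-\tilde a_i)/(z+\tilde a_i)|^2$, multiplied by the factor $|1+z/\tilde a_i|^2$ from $g$ when $a_i>\sigma$. Explicitly,
$$m_i=\begin{cases}1+\dfrac{2x}{\tilde a_i}+\dfrac{2\tilde\sigma x}{\tilde a_i^2},&a_i>\sigma,\\[3mm]1+\dfrac{4\tilde a_ix}{\tilde a_i^2+2x(\tilde\sigma-\tilde a_i)},&a_i\le\sigma.\end{cases}$$
Thus $m_i\le1+4x/\tilde a_i$ always, and $m_i\le(\tilde\sigma+\tilde a_i)/(\tilde\sigma-\tilde a_i)$ when $a_i<\sigma$. Splitting at $\tilde a_i=\tilde\sigma/2$ gives $m_i\le17$. Since $\tilde\sigma/\varepsilon=N+1$,
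$$|g(D)f(0)|\le e(N+1)17^{n/2}.$$
This suffices when $\ell<18$, because then $N\le19n$.

Now let $\ell\ge18$, and consider the rate $r=\ell a_i/4$.

- If $\tilde r\ge2\tilde\sigma$, all $\ell$ copies of this factor occur in $g$. As $\tilde r\le\ell\tilde a_i/4$, their squared moduli have product at most $e^{-4x/\tilde a_i}\le1/m_i$.
- Otherwise $\tilde a_i<9\tilde\sigma/\ell$, so $m_i\le(\ell+9)/(\ell-9)\le e^{36/\ell}$.

Hence $|g(D)f(0)|\le e(N+1)e^{18n/\ell}$. Finally, $N\le n(\ell+2)$ gives $18n/\ell\le20n^2/N$.

*Part (ii).* Let $p_1$ be the factor of $p$ with the $m$ given roots. Reduction modulo $p_1$ maps $P$ to an invariant template for $p_1$ with at most $N$ vertices. Every solution of $p_1(D)f=0$ also solves $p(D)f=0$, so this reduction does not increase $\Lambda$. Apply Theorem 1(i) with $\rho=2$. ∎

### J. Proof of Proposition 8

Take $a_i=1$. The nonzero vertices of $G$ and of $\mathcal{VS}$ form triangular matrices with diagonal entries $1$ and $\binom{n-1}k$, respectively. The volume formulas follow from Proposition 1.

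Let $P$ be an invariant simplex template with vertices $w_0,\dots,w_n$. Let $Y$ have rows $(1,w_j^T)$, and put $Q=Y\operatorname{diag}(0,A^T)Y^{-1}$. The rows of $e^{Qt}$ are the barycentric coordinates of the points $e^{At}w_j$, so $Q$ is a Markov generator.

The matrix $M=I+Q$ has eigenvalues $1,0,\dots,0$ and nonnegative off-diagonal entries. Hence $\sum_jM_{jj}^2\le\operatorname{tr}M^2=1$. Row $j$ of $M$ has sum $1$ and $\ell^1$ norm at most $1+2|M_{jj}|$. The product of the norms of any set of rows is therefore at most $e^{2\sqrt{n+1}}$. This product also bounds the sum of the absolute maximal minors of those rows.

Let $\beta$ be the barycentric coordinate vector of $b$. Then $\beta^TM^k$ gives the coordinates of the vertex $(I+A)^kb$ of $G$. Let $\Delta_k$ be the sum of the absolute maximal minors of the matrix with rows $\beta^T,\dots,\beta^TM^{k-1}$. We have $\Delta_1=1$. Expansion along the first row and the Cauchy–Binet formula give $\Delta_{k+1}\le e^{2\sqrt{n+1}}\Delta_k$. Therefore
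$$\operatorname{vol}G/\operatorname{vol}P=\Delta_{n+1}\le e^{2n\sqrt{n+1}},$$
which proves the lower bound. ∎

## References

[1] Ö. Arslan and A. İşleyen, "Vandermonde trajectory bounds for linear companion systems," arXiv:2302.10995, 2023.

[2] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Feedback motion prediction for safe unicycle robot navigation," arXiv:2209.12648, 2022.

[3] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[4] A. Kolchinsky, N. Ohga, and S. Ito, "Cycle affinity and winding localize eigenvalues of Markov generators," arXiv:2605.15884, 2026.

[5] C. Jia, "Fundamental bounds on the oscillation efficiency of Markov networks," arXiv:2610.23310, 2026.

[6] M. Baumann and C. Linnhoff-Popien, "Can one hear the size of a clock?" arXiv:2611.10252, 2026.

[7] A. A. Ahmadi and R. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761, 2015.

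[8] L. Benvenuti and L. Farina, "An example of how positivity may force realizations of 'large' dimension," *Systems & Control Letters*, vol. 36, 1999.

[9] M. Aznagulov, "How many states does an exact relaxation model need? Sharp state complexity and geometric obstructions for reversible chains," arXiv:2611.27406, 2026.

[10] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.

[11] R. Ait-Haddou, Y. Sakane, and T. Nomura, "Gelfond–Bézier curves," arXiv:1111.3405, 2011.

[12] H. Hong and V. Stahl, "Bernstein form is inclusion monotone," *Computing*, vol. 55, 1995.

[13] H. Ehlich and K. Zeller, "Schwankung von Polynomen zwischen Gitterpunkten," *Math. Z.*, vol. 86, 1964.

[14] J. Tordesillas and J. P. How, "MINVO basis: Finding simplexes with minimum volume enclosing polynomial curves," arXiv:2010.10726, 2020.

[15] C. A. Rogers and G. C. Shephard, "Convex bodies associated with a given convex body," *J. London Math. Soc.*, vol. 33, 1958.

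[16] C. Améndola, D. Lee, and C. Meroni, "Convex hulls of curves: Volumes and signatures," arXiv:2301.09405, 2023.

[17] N. G. de Bruijn, "On some multiple integrals involving determinants," *J. Indian Math. Soc.*, vol. 19, 1955.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
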